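# Tight Certificate Bounds for Renamable Horn CNF

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies renamable Horn CNF in the model of exact learning from membership and equivalence queries. Arias, Feigelson, Khardon and Servedio showed that certificates for this class can require $\frac13 2^{2n/3}$ assignments. We show that the true figure is a quarter of the truth table. For $n$ variables and $m$ clauses with $n+1\le m\le 2^{n/2-1}$, and with hypotheses allowed $mn$ or more clauses, the certificate size is $2^{n-2}+O(n^2)$.

We then identify the parameter responsible for large certificates. The *gap* of a function is the greatest distance between two models with no model between them. For gap at most $k$, and the same allowance on hypotheses, the certificate size is $\Theta\big(\sum_{i=1}^k\binom{\min(m,n)}{i}\big)$ up to an additive $O(m^2+n)$. An algorithm with renamable Horn hypotheses runs within a polynomial factor of this bound. In particular, acyclic renamable Horn CNF is learnable in polynomial time.

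Finally, when arbitrary efficiently evaluable hypotheses are allowed, renamable Horn CNF is learnable in polynomial time if and only if general CNF is.

## 1 Introduction

Horn CNF is learnable in polynomial time from membership and equivalence queries (Angluin, Frazier, and Pitt, 1992). A CNF is *renamable Horn* if it becomes Horn when some of its variables are complemented. Given the formula, a suitable renaming is easy to find (Lewis, 1978). This paper asks what the renaming costs a learner, who does not have the formula.

For hypotheses drawn from the target class, the number of queries is governed by the size of *certificates*. These are sets of labelled assignments proving that a function has no small representation in the class (Hegedűs, 1995; Hellerstein et al., 1996). Arias, Feigelson, Khardon, and Servedio (2004) gave certificates of size $O(m^2)$ for unate and Horn CNF with $m$ clauses. For renamable Horn CNF they proved a lower bound of $\frac13 2^{2n/3}$, with $m=n^6$. Later work revisited the Horn certificates (Arias and Balcázar, 2011), but we know of no improvement for renamable Horn CNF.

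Their bound leaves three questions. How large can the certificates be? Which formulas cause the difficulty? Does the difficulty persist if the learner may use other hypotheses?

We answer the first question including the leading constant. The lower bound rises to $2^{n-2}-2$, already for $n+1$ clauses of length at most three. This is optimal up to an additive $O(n^2)$: every function that is not renamable Horn has a certificate of this fact with $2^{n-2}+O(n^2)$ assignments.

For the second question we introduce the *gap* of a function. It is at most the size of the largest strongly connected component of the implication graph, so it is at most 1 for unate and for acyclic formulas. For gap at most $k$ we prove upper and lower bounds of order $\sum_{i=1}^k\binom{\min(m,n)}{i}$. The upper bound has an additive $O(m^2+n)$ and allows hypotheses of $mn$ clauses. We also give a learning algorithm whose running time is within a polynomial factor of the lower bound.

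For the third question we reduce the learning of arbitrary CNF to the learning of renamable Horn CNF. Under cryptographic assumptions stated in Section 7, the class is therefore not learnable in polynomial time with any efficiently evaluable hypotheses. Moreover, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it is not learnable with polynomially many queries by polynomial-size hypotheses from any language in which clausal entailment is tractable.

Reductions from CNF were known for 2-quasi-Horn formulas (Frazier, 1994) and for Horn envelopes of arbitrary formulas (Blum et al., 2023). In both cases the formula that answers the membership queries comes from a class with NP-hard satisfiability. Our targets are Horn formulas up to the signs of their variables.

The lower bounds start from a device of Arias et al. (2004), who replace a variable by a block of equal copies. Their function has three blocks of the same size. We hide a random chain of subsets inside a single large block. The upper bounds rest on a counterpart of Lewis's 2-CNF whose clauses can be verified locally in the truth table.

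## 2 Preliminaries

### 2.1 Renamable Horn functions

We identify an assignment in $\{0,1\}^n$ with the subset of $[n]$ on which it equals 1. A *model* of $f$ is an assignment satisfying $f$.

Let $D(x,y)$ be the set of coordinates on which $x$ and $y$ differ, and let $d(x,y)=|D(x,y)|$. The *interval* $I(x,y)$ is the subcube of assignments that agree with $x$ outside $D(x,y)$. For an assignment $c$, let $x\cap_c y$ be the point of $I(x,y)$ that agrees with $c$ on $D(x,y)$.

A CNF is *$c$-Horn* if $c$ falsifies at most one literal of each clause. It is *renamable Horn* if it is $c$-Horn for some $c$. A function has a $c$-Horn CNF exactly when its models are closed under $\cap_c$ (McKinsey, 1943). We then call $c$ an *orientation* of the function.

A *violation* for $c$ is a pair of models $x,y$ such that $x\cap_c y$ is not a model. The map $x\mapsto x\oplus c$ preserves intervals and distances and turns $\cap_c$ into ordinary intersection. When a single $c$ is under discussion we may therefore take $c=0^n$.

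### 2.2 The gap

An *edge* of $f$ is a pair of distinct models $x,y$ that are the only models in $I(x,y)$. Its *length* is $d(x,y)$. The *gap* of $f$ is the greatest length of an edge, or 0 if there is none. It does not depend on any orientation.

Let $\mathcal R_m$ be the class of functions on $n$ variables that have a renamable Horn CNF with at most $m$ clauses. Let $\mathcal R_m^k$ consist of those with gap at most $k$, so that $\mathcal R^n_m=\mathcal R_m$. Throughout, $m,k\ge1$, and we write
$$r=\min(m,n),\qquad W(b,k)=\sum_{i=1}^{k}\binom bi .$$

The *implication graph* of a $c$-Horn CNF has an arc from $u$ to $v$ whenever some clause contains both variables and $c$ falsifies its literal on $v$. The CNF is *acyclic* if this graph is.

**Lemma 2.1** *If every strongly connected component of the implication graph has at most $k$ variables, then the gap is at most $k$.*

**Proof:** Take $c=0^n$ and let $x,y$ be an edge. Since $x\cap y$ is a model, we may assume $x\subset y$. Among the components meeting $y\setminus x$, choose a component $K$ that is not reachable from any of the others. Let $z=y\setminus(K\setminus x)$.

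Suppose $z$ falsifies a clause. Since $y$ satisfies the clause, it has a consequent $v\in K\setminus x$. Since $x$ satisfies it, its antecedent contains some $u\in z\setminus x$. Then $u\in y\setminus x$ and $u\notin K$, so the arc from $u$ to $v$ contradicts the choice of $K$.

Thus $z$ is a model in $I(x,y)$ other than $y$. Hence $z=x$ and $D(x,y)\subseteq K$. ■

**Lemma 2.2** *For every $g\in\mathcal R_m$ there is a set $T$ of at most $m$ variables with the following property. If $x,y$ are models and $v\in D(x,y)\setminus T$, then flipping $v$ in one of $x,y$ gives a model.*

**Proof:** Take a Horn representation and let $T$ be its set of consequents. Changing a variable outside $T$ from 1 to 0 falsifies no clause. ■

### 2.3 Queries and certificates

In the model of Angluin (1988), a membership query returns the value of the target on a chosen assignment. An equivalence query presents a hypothesis and returns either `Yes` or a counterexample. Our learners are deterministic, know the parameters of the class, and must obtain the answer `Yes`. A polynomial-time learner must use hypotheses that can be evaluated in polynomial time.

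**Definition 2.1** *A set $Q$ of assignments is a* certificate *for $f$ against a class $\mathcal B$ if no member of $\mathcal B$ agrees with $f$ on $Q$. For $p\ge m$, let $CS^k_p(m,n)$ be the least $q$ such that every $f\notin\mathcal R^k_p$ has a certificate of size at most $q$ against $\mathcal R^k_m$. We omit $k$ when $k=n$.*

Thus $CS_p(m,n)$ is the quantity studied by Arias et al. (2004), where $p$ is the permitted hypothesis size.

We say that $Q$ *excludes* $c$ if it contains a violation $x,y$ for $c$ together with $x\cap_c y$. A set that excludes every $c$ is a certificate against all renamable Horn functions.

## 3 Local constraints on orientations

Lewis (1978) describes the Horn renamings of a given formula by a 2-CNF. This section develops a 2-CNF that is read off the models instead. Let $f$ be any Boolean function.

**Definition 3.1** *A* corner *of $f$ is a triple of models $(x,z,y)$ such that $z\in I(x,y)$, both $x,z$ and $z,y$ are edges, and the* fourth point *$x\oplus y\oplus z$ is not a model. The 2-CNF $\Gamma(f)$, in unknowns $c_1,\dots,c_n$, has the following clauses:*

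- *for each edge $x,y$ and all distinct $i,j\in D(x,y)$, the clause $(c_i=x_i)\vee(c_j=y_j)$;*
- *for each corner $(x,z,y)$ and all $i\in D(x,z)$, $j\in D(z,y)$, the clause $(c_i=z_i)\vee(c_j=z_j)$.*

The clauses of an edge say that $c$ agrees on $D(x,y)$ with $x$ or with $y$. Equivalently, they say that the edge is not a violation for $c$.

**Lemma 3.1** *Suppose $c$ falsifies a clause of a corner $(x,z,y)$. Then one of its two edges is a violation for $c$, or $x\cap_c y$ is its fourth point.*

**Proof:** The assignment $c$ differs from $z$ somewhere on $D(x,z)$ and somewhere on $D(z,y)$. If neither edge is a violation, then $c$ differs from $z$ on all of both sets. These sets partition $D(x,y)$, so $x\cap_c y=x\oplus y\oplus z$. ■

**Lemma 3.2** *Let $x,y$ be a violation for $0^n$, and let $w\in I(x,y)$ be a model other than $x$, $y$ and $x\cup y$. Then one of the pairs $\{x,w\}$, $\{w,y\}$, $\{x\cap w,\,y\cap w\}$ is a violation for $0^n$. Each of these pairs lies in $I(x,y)$ and has distance less than $d(x,y)$.*

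**Proof:** If the first two pairs are not violations, then $x\cap w$ and $y\cap w$ are models. Their intersection is $x\cap y$, so they form a violation. The three distances are smaller than $d(x,y)$ because $w\ne y$, $w\ne x$ and $w\neq x\cup y$, respectively. ■

**Lemma 3.3** *If $x,y$ is a violation for $c$, then $c$ falsifies a clause of an edge or corner contained in $I(x,y)$. The solutions of $\Gamma(f)$ are exactly the orientations of $f$.*

**Proof:** Take $c=0^n$, and choose a violation $x',y'$ inside $I(x,y)$ of least distance. The sets $x',y'$ are incomparable. By Lemma 3.2, the only possible third model in $I(x',y')$ is $z=x'\cup y'$.

If $z$ is not a model, then $x',y'$ is an edge, and $c$ falsifies one of its clauses. Otherwise $(x',z,y')$ is a corner with fourth point $x'\cap y'$, and $c$ falsifies all of its clauses.

Hence every solution of $\Gamma(f)$ is an orientation. The converse follows from Lemma 3.1 and the observation preceding it. ■

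**Remark 3.1** If $f$ is not renamable Horn, then some set of at most $4n$ clauses of $\Gamma(f)$ is unsatisfiable. Indeed, an unsatisfiable 2-CNF has implication paths from some literal to its negation and back (Aspvall, Plass, and Tarjan, 1979). A simple path on the $2n$ literals uses fewer than $2n$ clauses.

## 4 Certificates for renamable Horn CNF

We first treat a fixed candidate orientation. The next lemma is the algorithm of Angluin, Frazier, and Pitt (1992), with checks added so that it can run on any function. The invariant on the points $z_{ij}$ follows Arias and Balcázar (2011). For another adaptation to non-Horn targets, see Blum et al. (2023).

**Lemma 4.1** *There is a polynomial-time procedure that, given $c$, $m$ and oracles for any function $f$, returns one of the following:*

1. *a hypothesis equivalent to $f$;*
2. *a violation for $c$;*
3. *a certificate for $f$, of size at most $\binom{m+2}2$, against all CNFs with at most $m$ clauses.*

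*It makes $O(m^2n)$ membership queries and $O(mn)$ equivalence queries. Its hypotheses are $c$-Horn CNFs with at most $mn$ clauses.*

**Proof:** Take $c=0^n$. The procedure maintains:

- a list of non-models $s_1,\dots,s_t$, initially empty;
- for each $i$, a value $u_i$ that is either undefined or a model containing $s_i$;
- for each $i<j$, a model $z_{ij}$ with $s_i\cap s_j\subseteq z_{ij}\subseteq s_j$.

If $u_i$ is undefined, the hypothesis contains $s_i\to\texttt{false}$. Otherwise it contains $s_i\to v$ for all $v\in u_i\setminus s_i$. Whenever the procedure intersects two models, it queries the result and returns a violation if the answer is negative.

A positive counterexample $x$ falsifies a clause with antecedent $s_i$, for some $i$. Replace $u_i$ by $u_i\cap x$, or by $x$ if $u_i$ was undefined.

Given a negative counterexample $x$, scan $i=1,\dots,t$, seeking models $w_i$ with $s_i\cap x\subseteq w_i\subseteq x$. If $s_i\subseteq x$, take $w_i=u_i$; this is defined and contained in $x$ because $x$ satisfies the hypothesis. Otherwise take $w_i=s_i\cap x$ if that is a model.

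If the scan first fails at $j$, then $s_j\cap x$ is a non-model strictly contained in $s_j$. Replace $s_j$ by it, and replace $z_{ij}$ by $z_{ij}\cap w_i$ for $i<j$. If the scan never fails, append $s_{t+1}=x$, leave $u_{t+1}$ undefined, and set $z_{i,t+1}=w_i$. All these updates preserve the invariants.

If $t$ reaches $m+1$, return all the $s_i$ and $z_{ij}$. A CNF with at most $m$ clauses that rejects every $s_i$ has a clause falsified by two of them, say $s_i$ and $s_j$ with $i<j$. That clause is falsified throughout $I(s_i,s_j)$, which contains the model $z_{ij}$. So this set is a certificate.

Each counterexample appends an entry, shrinks some $s_i$, or defines or shrinks some $u_i$. There are thus $O(mn)$ counterexamples, and each costs $O(m)$ membership queries. ■

**Theorem 4.2** *For $p\ge mn$ and every $k\geq 1$, we have $CS^k_p(m,n)=O(W(r,k)+m^2+n)$, with an absolute implied constant.*

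**Proof:** Let $f\notin\mathcal R_p^k$. Let $U$ be the union of the sets $D(x,y)$ over all edges of $f$ of length at least 2.

*Case 1. $|U|>m$.* Choose $m+1$ variables $v\in U$. For each, include an edge $x,y$ of length at least 2 with $v\in D(x,y)$. Also include the two non-models obtained from $x$ and $y$ by flipping $v$. By Lemma 2.2, these at most $4(m+1)$ points form a certificate.

In the remaining cases $|U|\le r$.

*Case 2. Some edge $x,y$ has length greater than $k$.* Its length is at most $r$. Include $y$ and all points of $I(x,y)$ within distance $k$ of $x$. This is at most $W(r,k)+2$ points. If $g$ agrees with $f$ on them, then a model of $g$ in $I(x,y)\setminus\{x\}$ nearest to $x$ forms with $x$ an edge of $g$ of length greater than $k$.

*Case 3. $f$ is renamable Horn and has gap at most $k$.* Then $f\notin\mathcal R_p$. Run Lemma 4.1 with an orientation of $f$. Only the third outcome is possible.

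*Case 4. $f$ is not renamable Horn and has gap at most $k$.* We first exclude every $c$ that falsifies an edge clause. There are two ways to do this.

For an edge $x,y$ of length at least 2, the point $x\cap_c y$ depends only on the restriction of $c$ to $U$. Three points for each restriction suffice, for a total of at most $3\cdot2^r$.

Alternatively, the clauses of each edge define an affine subspace of $\mathbb F_2^U$. The intersection of all these subspaces is the intersection of at most $r+1$ of them. Including the intervals of the corresponding edges costs at most $(r+1)2^k$ points.

If $k\ge r/2$ then $W(r,k)\ge2^{r-2}$. If $k<r/2$ then
$$\binom rk=\prod_{i=0}^{k-1}\frac{r-i}{k-i}\ge r2^{k-2}.$$
So the cheaper way costs $O(W(r,k))$.

Now take the at most $4n$ clauses of Remark 3.1. For each that comes from a corner, include $x$, $y$ and the fourth point of one such corner. Any $c$ that satisfies all edge clauses falsifies one of these corner clauses, and is excluded by Lemma 3.1. ■

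When $m\ge n$ and the gap is unrestricted, Theorem 4.2 is no better than listing the whole truth table. The next theorem gives the correct fraction.

**Theorem 4.3** *Every function on $n$ variables that is not renamable Horn has a certificate of size at most $2^{n-2}+O(n^2)$ against all renamable Horn functions.*

**Proof:** We may assume $n\ge6$. For each clause in Remark 3.1, include the models of one edge or corner that produces it. This costs at most $12n$ points, and by Lemma 3.1 every $c$ has a violation among them. From now on, any single $c$ can be excluded by adding one point.

Suppose some edge has length $d$ with $3\le d\le n-2$. Its interval excludes all but $2^{n-d+1}$ choices of $c$. Since $2^d+2^{n-d+1}\le2^{n-2}+8$, we are done.

An edge of length $n$ is impossible, since $f$ would have just two models and either would be an orientation. We may therefore assume that every edge has length 1, 2 or $n-1$.

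Call an edge *short* if it has length at most 2, and a corner *short* if both its edges are. For each of the $O(n^2)$ clauses produced by a short edge or corner, include the interval spanned by one such edge or corner. This costs at most 16 points per clause, and it excludes every $c$ that falsifies one of these clauses.

Call the choices of $c$ not yet excluded *survivors*. By Lemma 3.3,
$$\text{a survivor has no violation at distance at most } n-2. \tag{1}$$

If all edges are short, there are no survivors. So suppose there is an edge of length $N=n-1$. After permuting and complementing variables, write assignments as $(t,w)$ with $t\in\{0,1\}$ and $w\subseteq[N]$, in such a way that the only models with $t=0$ are
$$x=(0,\emptyset)\quad\text{and}\quad y=(0,[N]).$$
Let $F=\{w:(1,w)\text{ is a model}\}$. Since $f$ has no orientation, two facts hold.

- **(a)** $F$ has a member other than $\emptyset$ and $[N]$. Otherwise $(0,\emptyset)$ would be an orientation.
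- **(b)** If $\emptyset\in F$, then $F$ is not closed under intersection. Otherwise $c=(1,\emptyset)$ would be an orientation, since $x\cap_cy=x$, $\;x\cap_c(1,w)=(1,\emptyset)$ and $y\cap_c(1,w)=(1,w)$.

*Case 1. Some $w\in F$ has $2\le|w|\le N-2$.* We count survivors. The model $(1,w)$ is within distance $n-2$ of both $x$ and $y$. If $(0,e)$ survives, then (1) shows that $(0,w\cap e)$ and $(0,w\cup e)$ are models. This forces $e=[N]\setminus w$.

Now consider a survivor $(1,e)$. Suppose first that $\emptyset\notin F$, and fix a minimal member $w_0\subseteq w$ of $F$. Applying (1) to $x$ and $(1,w_0)$ gives $w_0\cap e\in F$. Hence $e$ contains the nonempty set $w_0$, which leaves at most $2^{N-1}$ choices.

Suppose instead that $\emptyset\in F$. By (b), the function with model set $F$ has a prime implicate $C$ with at least two positive literals. Since $\emptyset$ satisfies $C$, it also has a negative literal. Fix three literals $\ell_1,\ell_2,\ell_3$ of $C$. By primality, for each $i$ there is $w_i\in F$ that satisfies $\ell_i$ and no other literal of $C$.

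For $i\ne j$, the models $(1,w_i)$ and $(1,w_j)$ agree on $t$ and on the variable of the third literal. By (1), $w_i\cap_e w_j\in F$. This point would falsify $C$ if $e$ falsified both $\ell_i$ and $\ell_j$. So $e$ satisfies at least two of the three literals, which again leaves at most $2^{N-1}$ choices.

There are thus at most $2^{n-2}+1$ survivors, and we exclude them one at a time.

*Case 2. Every member of $F$ has size $0$, $1$, $N-1$ or $N$.* By (a), after complementing all $N$ variables if necessary and permuting them, we have $\{1\}\in F$.

We claim that $\emptyset\notin F$. Otherwise (b) gives two members of $F$ whose intersection is not in $F$. They must be distinct sets of size $N-1$, so one of them, $w$, contains 1. Then $(1,\{1\})$ and $(1,w)$ form an edge of length $n-3\ge3$, contrary to our assumption.

Let $a=(1,\{1\})$. Include $x$, $a$, the non-model $(1,\emptyset)$, and the $2^{n-2}$ points $(0,w)$ with $1\in w$. Every $c=(t,e)$ falls under one of the following:

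- if $1\in e$, then $x\cap_c y=(0,e)$;
- if $t=0$, then $a\cap_c y=(0,e\cup\{1\})$;
- if $t=1$ and $1\notin e$, then $x\cap_c a=(1,\emptyset)$.

So $c$ is excluded unless $e\cup\{1\}=[N]$. At most four choices of $c$ remain, and four more points exclude them. ■

## 5 Learning with an unknown orientation

Certificates alone do not give an efficient algorithm. Here the clauses of $\Gamma(f)$ can also be discovered efficiently.

**Theorem 5.1** *The class $\mathcal R^k_m$ is learnable in time $W(r,k)\cdot\mathrm{poly}(m,n)$, with $O(mn^3)$ equivalence queries and $O(n^3(m^2+W(r,k)))$ membership queries. The hypotheses are renamable Horn CNFs with at most $mn$ clauses; their gap is not restricted.*

**Proof:** Let $f$ be the target. We use a search that, given distinct models $x,y$, finds a third model in $I(x,y)$ or establishes that they form an edge.

If $d(x,y)>m$, the search tries flipping each of $m+1$ variables of $D(x,y)$, in $x$ and in $y$. By Lemma 2.2 it finds a third model. Otherwise $d(x,y)\le r$, and it queries all points of $I(x,y)$ within distance $k$ of $x$. If a third model exists, one nearest to $x$ forms an edge with $x$ and is therefore found. A search costs $O(m+W(r,k))$ queries.

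The learner maintains a set $\Psi$ of clauses of $\Gamma(f)$, initially empty. It is always satisfiable, by Lemma 3.3. In each phase the learner computes a solution $c$ of the 2-CNF $\Psi$ and runs Lemma 4.1. The third outcome is impossible. So the learner either finishes or obtains a violation $x,y$ for $c$.

In the latter case take $c=0^n$ and query $z=x\cup y$. If $z$ is not a model, search the pair $x,y$. If $z$ is a model, search the pairs $x,z$ and $z,y$. Any model found lies in $I(x,y)\setminus\{x,y,z\}$. Lemma 3.2 then gives a violation of smaller distance at the cost of two more queries, and we repeat.

After at most $n$ repetitions no model is found. Then $x,y$ is an edge or $(x,z,y)$ is a corner. As in Lemma 3.3, $c$ falsifies one of its clauses, which we add to $\Psi$.

Every unsuccessful phase adds a new clause of length two, so there are $O(n^2)$ phases. The bounds follow. ■

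**Corollary 5.2** *Renamable Horn CNFs whose implication graph has strongly connected components of bounded size, including all acyclic ones, are learnable in polynomial time with renamable Horn hypotheses. So are renamable Horn CNFs with $O(\log n)$ clauses.*

## 6 Certificate size lower bounds

Fix $1\le k<b$. A *$(b,k)$-chain* is a sequence
$$\emptyset=Z_0\subset Z_1\subset\dots\subset Z_l=[b]$$
whose *blocks* $B_j=Z_j\setminus Z_{j-1}$ satisfy $1\le|B_j|\le k$ and $|B_j|+|B_{j+1}|>k$. Its *interior* consists of $Z_1,\dots,Z_{l-1}$. Since $k<b$, we have $l\ge2$. Summing the last inequality over $j$ gives $l-1<2b/(k+1)$.

Choose an element $a_j$ of each block. Let $\Phi_Z(z_1,\dots,z_b)$ be the 2-CNF consisting of

- a cycle of implications through each block of size at least 2, and
- the implications $z_{a_{j+1}}\to z_{a_j}$ for $1\le j<l$.

Its models are exactly $Z_0,\dots,Z_l$, and it has fewer than $b+2b/(k+1)$ clauses.

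On the two constant models, the literals $z_{a_1}$ and $\bar z_{a_l}$ behave as a variable and its negation. On the interior both are true. The next lemma shows that the interior is hard to find. It combines a flow argument with the random permutation method of Lubell (1966).

**Lemma 6.1** *Every family of fewer than $W(b,k)$ subsets of $[b]$ is disjoint from the interior of some $(b,k)$-chain.*

**Proof:** Write $W=W(b,k)$. Consider the directed graph on $\{0,\dots,b\}$ with an arc from $i$ to $j$ when $0<j-i\le k$. Give each vertex $0<i<b$ capacity $\binom bi$.

A set of such vertices that separates $0$ from $b$ must contain $k$ consecutive integers. For $1\le a\le b-k$, let $S_a=\sum_{i=a}^{a+k-1}\binom bi$. The difference
$$S_{a+1}-S_a=\binom b{a+k}-\binom ba$$
is nonnegative while $2a+k\le b$ and nonpositive afterwards. Since $S_1=S_{b-k}=W$, every separating set has capacity at least $W$.

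By the max-flow min-cut theorem there are $W$ paths from $0$ to $b$, with repetitions allowed, such that each $0<i<b$ lies on at most $\binom bi$ of them. Delete vertices from each path as long as it remains a path from $0$ to $b$.

Choose one of these paths $i_0<\dots<i_l$ uniformly at random. Independently choose a uniform permutation $\pi$ of $[b]$. The sets $Z_j=\pi([i_j])$ form a $(b,k)$-chain. A fixed set of size $i$ lies in its interior with probability at most
$$\frac{\binom bi}{W}\cdot\frac1{\binom bi}=\frac1W .$$
A union bound completes the proof. ■

**Theorem 6.2** *Let $1\le k<b\le n-2$ and $m\ge b+1+\lceil 2b/(k+1)\rceil$. There is a function $f$ that is not renamable Horn and whose certificates against $\mathcal R^k_m$ all have size at least $W(b,k)$. Learning $\mathcal R^k_m$ with renamable Horn hypotheses of any size takes at least $W(b,k)$ queries.*

**Proof:** We use variables $z_1,\dots,z_b,u,v$. Any further variables are irrelevant to all the functions below and only add edges of length 1. Define
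$$f(z,u,v)=1\iff z_1=\dots=z_b\ \text{ and the three bits } z_1,u,v\text{ are not all equal.}$$

Suppose $c$ is an orientation of $f$. The models $(0^b,0,1)$ and $(1^b,0,1)$ force the $z$-part of $c$ to be constant, so we may treat $z$ as a single bit. Two of the three bits of $c$ are equal, and by symmetry we may take them to be 0. The two models having a single 1 in one of these positions form a violation. So $f$ is not renamable Horn.

For a $(b,k)$-chain $Z$, let
$$g_Z=\Phi_Z\wedge(z_{a_1}\vee u\vee v)\wedge(\bar z_{a_l}\vee\bar u\vee\bar v).$$
This CNF has at most $m$ clauses. It is $c$-Horn for $c=(Z_1,0,1)$: this assignment satisfies the 2-CNF $\Phi_Z$ and falsifies exactly one literal in each of the other two clauses. The models of $g_Z$ are those of $f$, together with all $(Z_j,u,v)$ for which $Z_j$ is interior.

To bound the gap, take distinct models $(Z_i,\alpha)$ and $(Z_j,\beta)$ with $i\le j$.

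- If $j\ge i+2$, the model $(Z_{i+1},\alpha)$ lies between them.
- If $j=i+1$ and $\alpha\ne\beta$, then one of $Z_i,Z_j$ is interior. So one of $(Z_i,\beta)$, $(Z_j,\alpha)$ is a model between them.
- If $i=j$ and $d(\alpha,\beta)=2$, their interval has four points and at most one non-model.

Every edge therefore changes a single block or a single variable, and $g_Z\in\mathcal R^k_m$.

Let $|Q|<W(b,k)$. By Lemma 6.1, some chain $Z$ has an interior that avoids the $z$-parts of all points of $Q$. Then $g_Z$ agrees with $f$ on $Q$, so $Q$ is not a certificate.

For the last statement, answer all queries according to $f$. Every renamable Horn hypothesis has a counterexample. Any sequence of fewer than $W(b,k)$ answers is consistent with some target $g_Z$. ■

**Corollary 6.3** *For $n\ge4$, $m\ge5$ and every $p\ge m$,*
$$CS_p(m,n)\ge2^{\min(n-2,\;m-3)}-2.$$
*If $n+1\le m\le2^{n/2-1}$ and $p\ge mn$, then*
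$$2^{n-2}-2\ \le\ CS_p(m,n)\ \le\ 2^{n-2}+O(n^2).$$

**Proof:** For the lower bound, apply Theorem 6.2 with $b=\min(n-2,m-3)$ and $k=b-1$.

For the upper bound, Theorem 4.3 handles functions that are not renamable Horn. A renamable Horn function outside $\mathcal R_p$ has a certificate of size $\binom{m+2}2\le m^2\le2^{n-2}$, by Lemma 4.1. ■

**Corollary 6.4** *For $r\ge20$, $k\ge1$ and $p\ge m$, we have $CS^k_p(m,n)=\Omega(W(r,k))$, with an absolute implied constant. The same bound holds for the number of queries needed to learn $\mathcal R^k_m$ with renamable Horn hypotheses.*

**Proof:** Since $W(r,k)\le2W(r,\lfloor r/2\rfloor)+1$, we may assume $k\le r/2$. Let
$$b=\left\lfloor\frac{(r-2)(k+1)}{k+3}\right\rfloor .$$
Then $b+2b/(k+1)\le r-2$, $\;b\ge r/3$ and $r-b\le3+2r/k$. Also $k<b$. This is clear if $k<r/3$, and otherwise $b\ge r-9>r/2$. So Theorem 6.2 gives the bound $W(b,k)$.

Let $A_j=W(j,k)+1$ be the number of subsets of $[j]$ of size at most $k$. The fraction of these that contain $j$ is at most $\min(1/2,k/j)$. Hence
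$$A_{j-1}/A_j\ge\max(1/2,\,1-k/j)\ge4^{-k/j}.$$
Multiplying over $b<j\le r$ gives $A_b/A_r\ge4^{-k(r-b)/b}\ge4^{-11}$. ■

## 7 Lower bounds for other hypothesis classes

The function in Theorem 6.2 has a small CNF, so that theorem says nothing about learners with richer hypotheses. We now apply the chain construction to every variable of an arbitrary CNF. Representing a variable and its negation separately is the classical substitution of Kearns et al. (1987). The hidden chain prevents membership queries from exploiting the separation.

Let $\varphi$ be a CNF with $M$ clauses on $N$ variables, and let $1\le k<b$. Put
$$n=Nb,\qquad m=M+2Nb.$$
For $\alpha\in\{0,1\}^N$, let $\rho(\alpha)\in\{0,1\}^n$ consist of $N$ *groups*, where group $i$ holds $b$ copies of $\alpha_i$. Let $f_\varphi$ be the function whose models are the points $\rho(\alpha)$ with $\varphi(\alpha)=1$.

**Lemma 7.1** *For every set $Q$ of fewer than $W(b,k)$ assignments, some $g\in\mathcal R^k_m$ agrees with $f_\varphi$ on $Q$ and on the whole image of $\rho$.*

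**Proof:** From each point of $Q$ outside the image of $\rho$, choose a nonconstant group and regard it as a subset of $[b]$. By Lemma 6.1 there is a $(b,k)$-chain $Z$ whose interior avoids all these subsets.

Let $g$ consist of a copy of $\Phi_Z$ on each group $z^{(i)}$, together with the clauses of $\varphi$ after the substitution
$$\alpha_i\mapsto z^{(i)}_{a_1},\qquad \bar\alpha_i\mapsto\bar z^{(i)}_{a_l}.$$
Then $g$ has at most $m$ clauses, and $g(\rho(\alpha))=\varphi(\alpha)$. It rejects every point of $Q$ outside the image of $\rho$, because the chosen group falsifies $\Phi_Z$.

Let $c$ equal $Z_1$ on every group. It satisfies each copy of the 2-CNF $\Phi_Z$, and it satisfies every literal of the substituted clauses. So $g$ is $c$-Horn, and the substituted clauses contribute no arcs to the implication graph. The only possible arcs between different blocks run from $a_{j+1}$ to $a_j$ within a group. Each strongly connected component thus lies in a block, and Lemma 2.1 shows that the gap is at most $k$. ■

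**Theorem 7.2** *Suppose an algorithm $\mathcal A$ learns $\mathcal R^k_m$ on $n$ variables with fewer than $W(b,k)$ membership queries, using hypotheses $h$ of any kind. Then CNFs with $M$ clauses on $N$ variables can be learned with no more queries of either type, with hypotheses $h\circ\rho$, and with polynomial overhead in time.*

**Proof:** Let $\varphi$ be the target, and simulate $\mathcal A$. Answer a membership query on $\rho(\alpha)$ by querying $\varphi(\alpha)$, and answer every other membership query negatively.

When $\mathcal A$ proposes $h$, ask the equivalence query $h\circ\rho$. If the answer is `Yes`, stop. If it is a counterexample $\alpha$, give $\rho(\alpha)$ to $\mathcal A$.

While fewer than $W(b,k)$ membership queries have been answered, Lemma 7.1 provides a target in $\mathcal R^k_m$ consistent with all answers, including the counterexamples. So $\mathcal A$ never asks membership query number $W(b,k)$, and every prefix of the simulation is a valid run of $\mathcal A$.

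The query and time bounds of $\mathcal A$ therefore apply. Since $\mathcal A$ is never given the answer `Yes`, the simulation must stop within these bounds by identifying $\varphi$. ■

**Corollary 7.3** *Fix $k\ge1$ and $0<\varepsilon\le1$. If renamable Horn CNF of gap at most $k$ is learnable in polynomial time with $O((m+n)^{k-\varepsilon})$ membership queries, then CNF is learnable in polynomial time. In particular, renamable Horn CNF is learnable in polynomial time if and only if CNF is.*

**Proof:** Let the learner make at most $K(m+n)^{k-\varepsilon}$ membership queries. Choose $b>\max(M,k)$ with $b^\varepsilon>K(4kN)^k$. This can be done with $b$ polynomial in $M$ and $N$. Then $m+n\le4Nb$, so
$$K(m+n)^{k-\varepsilon}<(b/k)^k\le W(b,k),$$
and Theorem 7.2 applies.

A polynomial-time learner for all of renamable Horn CNF meets the hypothesis for some constant $k$. The converse holds because the class is contained in CNF. ■

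For fixed $k$, Theorem 5.1 uses $O((m+n)^{k+4})$ membership queries. Unless CNF is learnable in polynomial time, no polynomial-time learner can lower this exponent by more than an additive constant, whatever its hypotheses.

**Corollary 7.4** *Assume that there are one-way functions secure against polynomial-size circuits, and that the local pseudorandom generator assumption of Daniely and Vardi (2021) holds. Then renamable Horn CNF is not learnable in polynomial time from membership and equivalence queries.*

The second assumption says that for every $s>1$ there is a predicate of constant arity for which Goldreich's generator, on a random hypergraph, stretches $n$ bits to $n^s$ bits with distinguishing advantage at most $1/3$ against probabilistic polynomial time.

**Proof:** Otherwise CNF is exactly learnable in polynomial time, by Corollary 7.3. It is then PAC learnable in polynomial time with membership queries (Angluin, 1988). Under the first assumption, it is then also learnable in polynomial time from random examples alone (Angluin and Kharitonov, 1995). Daniely and Vardi (2021) show that the second assumption rules this out for DNF, and hence for CNF. ■

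Renamable Horn formulas are useful because reasoning with them is easy. Our last result shows that a learner cannot expect to preserve this property, even with unlimited time.

**Corollary 7.5** *Let $\mathcal H$ be a representation class in which one can decide in polynomial time whether a representation entails a given clause. Suppose renamable Horn CNF is learnable with polynomially many queries and polynomial-size hypotheses from $\mathcal H$, with no bound on time. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof:** Given $\varphi$, put $k=b-1$. Choose $b$, polynomial in $M$ and $N$, so that $W(b,k)=2^b-2$ exceeds the learner's total query bound. Answer all queries according to $f_\varphi$.

By Lemma 7.1, the answers remain consistent with a target in $\mathcal R_m$ until the learner proposes a representation of $f_\varphi$. It must do so within its query bound, since otherwise it fails on that target. Thus $f_\varphi$ has a polynomial-size representation in $\mathcal H$ for every CNF $\varphi$.

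The rest follows an argument of Selman and Kautz (1996). Take
$$\varphi=\bigwedge_C(\bar s_C\vee C),$$
where $C$ ranges over all clauses of length three on $\nu$ variables and each $s_C$ is a new variable. A 3-CNF $\psi$ on these $\nu$ variables is unsatisfiable exactly when $f_\varphi$ entails $\bigvee_{C\in\psi}\bar s_C$, written with one copy of each $s_C$. The representation of $f_\varphi$ therefore serves as polynomial advice for 3-SAT. ■

## 8 Conclusion

The exponential lower bound of Arias et al. (2004) can be raised to a quarter of the truth table and, in the range shown below, no further. For renamable Horn hypotheses, the cost of an unknown renaming is controlled by the gap. When the gap is unrestricted, an unknown renaming makes Horn CNF as hard to learn in polynomial time as general CNF.

The table collects the quantitative bounds. Here $r=\min(m,n)\ge20$ and $W(r,k)=\sum_{i=1}^k\binom ri$.

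| Quantity | Lower bound | Upper bound |
|---|---|---|
| Certificate size, $n+1\le m\le2^{n/2-1}$ | $2^{n-2}-2$ (Cor. 6.3) | $2^{n-2}+O(n^2)$ † (Cor. 6.3) |
| Certificate size, any $m$ | $\Omega(2^r)$ (Cor. 6.3) | $O(2^r+m^2+n)$ † (Th. 4.2) |
| Certificate size, gap at most $k$ | $\Omega(W(r,k))$ (Cor. 6.4) | $O(W(r,k)+m^2+n)$ † (Th. 4.2) |
| Queries, gap at most $k$ ‡ | $\Omega(W(r,k))$ (Cor. 6.4) | $O(n^3(m^2+W(r,k)))$ (Th. 5.1) |

† For $p\ge mn$. The lower bounds hold for every $p\ge m$.

‡ With renamable Horn hypotheses.

Some questions remain. We do not know how much of the factor $n^3$ in the last row is necessary, or whether the algorithm can be made to keep the gap of its hypotheses at most $k$. It would also be interesting to determine whether $(\frac14+o(1))2^n$ queries suffice to learn polynomial-size renamable Horn CNF with hypotheses from the class.

## References

Angluin, D. 1988. Queries and concept learning. *Machine Learning*, 2(4):319–342.

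Angluin, D., M. Frazier, and L. Pitt. 1992. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164.

Angluin, D. and M. Kharitonov. 1995. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355.

Arias, M. and J. L. Balcázar. 2011. Construction and learnability of canonical Horn formulas. *Machine Learning*, 85(3):273–297.

Arias, M., A. Feigelson, R. Khardon, and R. A. Servedio. 2004. Polynomial certificates for propositional classes. Technical Report 2004-8, Department of Computer Science, Tufts University. Journal version in *Information and Computation*, 204(5), 2006.

Aspvall, B., M. F. Plass, and R. E. Tarjan. 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8(3):121–123.

Blum, S., R. Koudijs, A. Ozaki, and S. Touileb. 2023. Learning Horn envelopes via queries from large language models. arXiv:2305.12143.

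Daniely, A. and G. Vardi. 2021. From local pseudorandom generators to hardness of learning. In *Proceedings of the Conference on Learning Theory*. arXiv:2101.08303.

Frazier, M. 1994. *Matters Horn and Other Features in the Computational Learning Theory Landscape: The Notion of Membership*. Ph.D. thesis, University of Illinois at Urbana-Champaign.

Hegedűs, T. 1995. Generalized teaching dimensions and the query complexity of learning. In *Proceedings of the Conference on Computational Learning Theory*, pages 108–117.

Hellerstein, L., K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. 1996. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862.

Kearns, M., M. Li, L. Pitt, and L. Valiant. 1987. On the learnability of Boolean formulae. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 285–295.

Lewis, H. R. 1978. Renaming a set of clauses as a Horn set. *Journal of the ACM*, 25(1):134–135.

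Lubell, D. 1966. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299.

McKinsey, J. C. C. 1943. The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic*, 8:61–76.

Selman, B. and H. Kautz. 1996. Knowledge compilation and theory approximation. *Journal of the ACM*, 43(2):193–224.
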